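# Residual Client Sampling for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device federated learning, only $m$ of the $n$ available clients can upload an update in each round. The optimal client sampling (OCS) of Chen, Horváth and Richtárik selects them by the norms of their updates, and these norms determine its variance. We show that the norms can be replaced by the *distances to the best $r$-dimensional subspace*, which the algorithm does not know. Our scheme is unbiased, keeps the upload budget, needs as few as three extra floats per client and round, and supports secure aggregation and stateless clients. It costs $\tilde O(r)$ extra rounds in total and a factor $\tilde O(r)$ on the full-participation terms.

Under the assumptions of the OCS theorem for distributed SGD, we prove a rate that does not grow with $n$ or with the dimension. For exact gradients whose spectrum decays like $j^{-a}$, it gives $\tilde O(\varepsilon^{-1/a})$ rounds on instances where OCS needs order $1/\varepsilon$. For noisy gradients we prove a lower bound for interactive protocols with stateless clients. When the clients share a minimizer, we match it for *every* noise covariance, up to one logarithm.

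## 1 Introduction

We study the federated learning (FL) problem

$$\min_{x\in\mathbb R^d}\ f(x):=\sum_{i=1}^n w_if_i(x),$$

where client $i$ holds the loss $f_i$ and the weights $w_i\ge0$ sum to one. We work in the model of Chen et al. (2022). In each round, every client may compute an update and send a few floats, but at most $m$ clients in expectation may upload a vector, where $1\le m\le n$. The master sees only sums over clients (*secure aggregation*). Clients keep nothing from one iteration to the next (*statelessness*).

### 1.1 Motivation: The Limits of Norm-Based Sampling

**Importance Sampling Methods.** OCS minimizes the variance of the reweighted sum over all independent samplings. If the updates have equal norms, however, it reduces to uniform sampling. Its error after $K$ rounds is then of order $1/(mK)$, even if all updates lie on one line.

**Variance Reduction Methods.** Per-client control variates remove the sampling error caused by heterogeneity. They need per-client memory, and their bounds contain a term that grows with $n/m$.

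**Low-Rank Methods.** Gradients are often observed to lie near a low-dimensional subspace (Azam et al., 2022). We ask whether an unbiased sampler can compete with the best such subspace while seeing only aggregates.

### 1.2 Contributions

- We introduce *residual client sampling* (RCS). On any adaptive sequence of updates, its cumulative variance is controlled by the distances of the updates to the best fixed $r$-dimensional subspace (Theorem 1).
- For distributed SGD (DSGD), we replace the sampling term in Theorem 13 of Chen et al. (2022) by $O(\omega_r^2/m)$, where $\omega_r$ is a mean distance of the gradients to that subspace (Theorem 8). No low-rank assumption is made, and $r$ is a free parameter. We also treat non-convex FedAvg (Theorem 12).
- For clients with a common minimizer, we determine the optimal statistical error in this model for every noise covariance, up to a factor $O(\log(1+n/m))$ (Theorems 11 and 14).
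- We prove that OCS cannot achieve these rates with any deterministic step sizes (Proposition 16). The gap can be exponential in the number of rounds, or a factor of order $n$ in the error.

### 1.3 Organization of the Paper

Section 2 presents the sampler, and Section 3 gives the convergence guarantees and the lower bound. Section 4 discusses earlier work. Section 5 compares RCS with OCS on examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Sampling Residuals for Reducing Communication

Suppose that client $i$ holds a weighted update $u_i$ and the master wants $\bar u=\sum_iu_i$. If clients join a set $S$ independently with probabilities $p_i$, then $\sum_{i\in S}u_i/p_i$ is unbiased, with variance $\sum_i(1/p_i-1)\|u_i\|^2$. OCS minimizes this subject to $\sum_ip_i\le m$. The minimum $V_m$ satisfies

$$\frac1m\Big(\sum_i\|u_i\|\Big)^2-\sum_i\|u_i\|^2\le V_m\le\frac1m\Big(\sum_i\|u_i\|\Big)^2. \tag{1}$$

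The lower bound is Cauchy–Schwarz. The upper bound follows by taking $p_i=\min\{1,m\|u_i\|/\sum_j\|u_j\|\}$.

### 2.1 Residual Client Sampling

Let the master hold a subspace $F$. Write $P$ for the orthogonal projection onto $F$, and $Q=I-P$. Each coordinate of $P\bar u$ is a sum of one float per client, so only $Q\bar u$ requires uploads. The difficulty is to find a good $F$ from aggregates while the updates keep changing.

We use the following subroutine, with fresh randomness each time.

> **Sketch.** The master draws independent $\gamma_1,\dots,\gamma_6\sim N(0,I_d)$ and broadcasts the vectors $Q\gamma_j$. Client $i$ computes $\hat a_i=\big(\frac16\sum_j\langle Q\gamma_j,u_i\rangle^2\big)^{1/2}$. The master aggregates and broadcasts $\hat A=\sum_i\hat a_i$. Client $i$ sets $p_i=\min\{1,m\hat a_i/\hat A\}$, with $p_i=0$ if $\hat a_i=0$.

> **Algorithm 1: Residual Client Sampling (one call).**
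>
> The parameters are a capacity $R$, a number of probes $s\ge1$, and $\tau_0>0$. Between calls the master keeps $F$, a threshold $\tau$ and a count of learning rounds. Initially $F=\{0\}$ and $\tau=\tau_0$.
>
> 1. Run Sketch. Go to step 2 with probability $\hat A^2/(\hat A^2+\tau)$, and otherwise to step 3.
> 2. *Learning.* Run Sketch. Independently with probability $p_i$, client $i$ uploads $\pm u_i/\sqrt{p_i\hat a_i}$, with an independent fair sign. The master receives the sum $z$ and sets $F\leftarrow F+\operatorname{span}(z)$. After every $R$-th learning round, it resets $F\leftarrow\{0\}$ and doubles $\tau$. Return to step 1.
> 3. *Estimation.* Run Sketch. Independently with probability $p_i$, client $i$ uploads $u_i/p_i$. The master receives the sum $y$.
> 4. *Probing.* The master takes an orthonormal basis $v_1,\dots,v_t$ of $F$ and a uniformly random set $J$ of $\min\{s,t\}$ indices. It aggregates $\langle v_j,\bar u\rangle$ for $j\in J$ and sets $\hat h=\frac t{|J|}\sum_{j\in J}\langle v_j,\bar u\rangle v_j$, with $\hat h=0$ if $t=0$.
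> 5. Output $G=Qy+\hat h$.

A *round* is step 1 followed either by step 2 or by steps 3–5. Every round has at most $m$ uploads in expectation. Thus $K$ calls take $K+N$ rounds, where $N$ is the number of learning rounds.

Throughout, we fix an integer $r\ge1$ and $\delta\in(0,1]$, and set

$$R=\lceil128\,r\ln(1+\delta^{-2})\rceil,\qquad \Omega=\max\{1,R/s\}.$$

**Theorem 1 (Variance of RCS).** *Make $K$ calls, with square-integrable inputs $u_i^k$ that may depend on everything that happened before call $k$. Each call ends almost surely, and its output $G^k$ is unbiased for $\bar u^k$ given the inputs and the past. For any deterministic subspace $E$ with $\dim E\le r$, put*

$$\mathcal B=\sum_k\mathbb E B_k^2,\qquad B_k=\sum_i\big(\operatorname{dist}(u_i^k,E)+\delta\|u_i^k\|\big).$$

*Then*

$$\sum_k\mathbb E\|G^k-\bar u^k\|^2\le(\Omega-1)\sum_k\mathbb E\|\bar u^k\|^2+\frac{16\mathcal B+R\tau_0}m, \tag{2}$$

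$$\mathbb EN\le R\log_2\Big(3+\frac{16\mathcal B}{R\tau_0}\Big). \tag{3}$$

**Remark 2 (Comparison with OCS).** Making $\delta$ and $\tau_0$ small costs only logarithms. Hence (2) replaces the norms in (1) by distances to $E$. Its first term involves only the aggregate $\bar u^k$, in which heterogeneity cancels.

If $s\ge R$, that term vanishes and the clients receive a full basis of $F$. Step 3 may then use the OCS probabilities of the exact residual norms $\|Qu_i\|$. By (1), the proof of Theorem 1 is unchanged. Since $\|Qu_i\|\le\|u_i\|$, this version has variance at most that of OCS in every call.

### 2.2 Adaptive Probing

Step 4 treats all directions in $F$ alike. The following replacement learns which ones matter.

> **Algorithm 2: Adaptive Probing (replaces step 4 when $F\ne\{0\}$).**
>
> The master keeps a positive definite operator $C$ on $F$, reset to $\alpha I$ after each learning round. Write $h=P\bar u$.
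>
> 1. The master draws a standard Gaussian $\gamma\in F$ and aggregates $t=\langle C^{-1/2}\gamma,\bar u\rangle$.
> 2. With probability $1-e^{-t^2/2}$ it makes a *full reading*. It aggregates all coordinates of $h$, sets $\hat h=h$, and updates $C\leftarrow C+hh^\top/q$, where $q=1-(1+h^\top C^{-1}h)^{-1/2}$.
> 3. Otherwise it draws $v_j$ from an orthonormal eigenbasis of $C^{1/2}$, with probability $\pi_j$ proportional to the eigenvalue. It aggregates $\langle v_j,\bar u\rangle$ and sets $\hat h=\langle v_j,\bar u\rangle v_j/\pi_j$.

**Theorem 3 (Variance with adaptive probing).** *Let $\alpha>0$, and let $\Gamma\succeq0$ be a deterministic matrix with pseudoinverse $\Gamma^+$. Let $\bar u^k=a^k+b^k$ be any splitting determined by the inputs and the past, with $b^k$ in the range of $\Gamma$. With Algorithm 2, Theorem 1 holds with the first term on the right of (2) replaced by*

$$6KR^2\alpha+6\sum_k\mathbb E\big[R\|a^k\|^2+\operatorname{tr}(\Gamma)\langle b^k,\Gamma^+b^k\rangle\big].$$

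*The expected total number of floats per client spent on full readings is at most*

$$R^2(1+\mathbb EN)\ln\Big(1+\alpha^{-1}\sum_k\mathbb E\|\bar u^k\|^2\Big).$$

### 2.3 Secure Aggregation and Stateless Clients

In both algorithms the master receives only sums over clients and stores nothing indexed by a client. A client keeps its update only until the current call ends.

**Remark 4 (Extra communication).** Each client sends at most $s+2$ floats per round. With Algorithm 2 it sends at most four, apart from full readings. Like Chen et al. (2022), we count uplink only. Our downlink is larger than theirs: Algorithm 1 broadcasts up to $s+12$ additional vectors per round. Floats are treated as exact real numbers.

## 3 Convergence Guarantees

All $f_i$ are $L$-smooth. In the strongly convex case, let $x^\star$ be the minimizer and write

$$\Delta(x)=f(x)-f(x^\star),\qquad W=\max_iw_i.$$

We use the oracle of Chen et al. (2022).

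**Assumption 5 (Gradient oracle).** At $x$, client $i$ obtains $g_i(x)=\nabla f_i(x)+\xi_i(x)$, where $\mathbb E\xi_i(x)=0$ and $\mathbb E\|\xi_i(x)\|^2\le M\|\nabla f_i(x)\|^2+\sigma^2$. Each oracle call uses fresh, independent randomness.

The noise level of full participation is

$$\nu=\sum_iw_i^2\big(\sigma^2+2M\|\nabla f_i(x^\star)\|^2\big).$$

It equals $\sigma^2/n$ when $M=0$ and the weights are equal.

**Definition 6 (Width).** For a subspace $E$, let

$$\omega(E)=\sup_x\Big\{\sum_iw_i\,\mathbb E\operatorname{dist}(g_i(x),E)-2\sqrt{(1+M)L\Delta(x)}\Big\},\qquad \omega_r=\inf_{\dim E\le r}\omega(E).$$

**Remark 7 (Interpretation of Definition 6).** For convex $f_i$ the widths are always finite:

$$0\le\omega_r\le\omega_0\le\sigma+(1+\sqrt M)\sum_iw_i\|\nabla f_i(x^\star)\|.$$

Suppose that the law of the noise does not depend on $x$, or that $g_i$ is the gradient of a random convex $L$-smooth loss. Then the supremum is attained at $x^\star$, so

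$$\omega(E)=\sum_iw_i\,\mathbb E\operatorname{dist}(g_i(x^\star),E).$$

By Jensen's inequality, $\omega_r^2$ is then at most the sum of all but the $r$ largest eigenvalues of $\sum_iw_i\mathbb E[g_i(x^\star)g_i(x^\star)^\top]$.

### 3.1 DSGD with Residual Client Sampling

Fix deterministic step sizes $\eta_0,\dots,\eta_{K-1}$ and a tolerance $\varepsilon>0$. Set

$$\tau_0=\frac{m\varepsilon}R,\qquad c_k=\eta_k\prod_{j=k+1}^{K-1}(1-\mu\eta_j)^{1/2}.$$

In iteration $k$, call RCS on $u_i^k=c_kw_ig_i(x^k)$ and set $x^{k+1}=x^k-\eta_kG^k/c_k$.

**Theorem 8 (DSGD, strongly convex).** *Let each $f_i$ be convex, let $f$ be $\mu$-strongly convex, and let Assumption 5 hold. Define*

$$\mathcal L=4\Omega(1+WM)L+\frac{768(1+M)L}m,\qquad \beta=\Big(\Omega+\frac{64}m\Big)\nu+\frac{32(\omega_r+\delta\omega_0)^2}m.$$

*Let $0<\eta_k\le1/\mathcal L$. Take $e_0\ge\|x^0-x^\star\|^2$ and define*

$$e_{k+1}=(1-\mu\eta_k)e_k+\eta_k^2\beta. \tag{4}$$

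*Then $\mathbb E\|x^K-x^\star\|^2\le e_K+\varepsilon$ and $\mathbb EN\le R\log_2(4+2e_K/\varepsilon)$.*

**Corollary 9 (Round complexity).** *Let $\varepsilon\le e_0/2$. Choose $\eta_k=\min\{1/\mathcal L,\ \mu e_k/(2\beta)\}$, and let $K$ be the first index with $e_K\le\varepsilon$. Then $\mathbb E\|x^K-x^\star\|^2\le2\varepsilon$, $\mathbb EN\le3R$, and*

$$K\le2+\frac{2\mathcal L}\mu\ln\frac{e_0}\varepsilon+\frac{4\beta}{\mu^2\varepsilon}. \tag{5}$$

*For $\delta=\min\{1,\mu\sqrt{m\varepsilon}/\omega_0\}$, we have $R=O\big(r\ln(2+\omega_0^2/(m\mu^2\varepsilon))\big)$, and the expected number of rounds is*

$$O\Big(R+\frac{\mathcal L}\mu\ln\frac{e_0}\varepsilon+\frac{\Omega\nu}{\mu^2\varepsilon}+\frac{\omega_r^2}{m\mu^2\varepsilon}\Big). \tag{6}$$

**Remark 10 (Interpretation of Theorem 8).** Chen et al. (2022, Theorem 13) prove a recursion of the form (4), with $\beta_1/\gamma^k-\beta_2$ in place of $\beta$. Their constant $\beta_1-\beta_2\ge\nu/2$ is the full-participation noise level. Their factor $\gamma^k\in[m/n,1]$ depends on the trajectory, and equals $m/n$ when the norms are equal.

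Our $\beta$ depends only on the instance and the parameters. With $s=R$, it is $O(\nu+\omega_r^2/m)$ apart from the $\delta$ term. With $s=1$, the full-participation terms are multiplied by $R$. The step sizes need only upper bounds on $\mathcal L$ and $\beta$, and no knowledge of the subspace.

Adaptive probing improves the term $\Omega\nu$. For a matrix $\Sigma\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, put

$$S_r=\sum_{j\le r}\sqrt{\lambda_j},\qquad T_r=\sum_{j>r}\lambda_j,\qquad \Psi_s=\min_{r\ge1}\Big\{\frac{S_r^2}{sn}+\frac{T_r}m\Big\}.$$

**Theorem 11 (DSGD, adaptive probing).** *In the setting of Theorem 8, suppose that $\operatorname{Cov}\xi_i(x)\preceq\Sigma$ for all $i$ and $x$. Take $M=0$ and $\sigma^2=\operatorname{tr}\Sigma$. Choose the step sizes and $K$ as in Corollary 9, using*

$$\mathcal L=\Big(14R+\frac{768}m\Big)L,\qquad \beta=71(S_r^2+RT_r)\sum_iw_i^2+\frac{32(\omega_r+\delta\omega_0)^2}m.$$

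*Use Algorithm 2 with $\alpha=\varepsilon/(6KR^2)$. Then (5) holds, $\mathbb E\|x^K-x^\star\|^2\le3\varepsilon$, and $\mathbb EN\le3R$. Over the whole run, full readings cost $O(R^3\ln(KR))$ floats per client in expectation.*

*If also $w_i=1/n$ and $\nabla f_i(x^\star)=0$ for all $i$, then $\delta^2=m/n$ and a suitable $r\le\lceil n/m\rceil$ give*

$$\beta=O\big(\Psi_1\ln(1+n/m)\big).$$

### 3.2 FedAvg with Residual Client Sampling

Starting from $x^k$, each client takes $H\ge1$ local SGD steps of size $\eta_l$. Let $U_i^k$ be the average of its $H$ stochastic gradients. Call RCS on $u_i^k=w_iU_i^k$ and set $x^{k+1}=x^k-\eta G^k$. The case $H=1$ is DSGD. Without convexity, we use the width

$$\tilde\omega_r=\inf_{\dim E\le r}\Big\{\sup_x\sum_iw_i\operatorname{dist}\big(\nabla f_i(x)-\nabla f(x),E\big)+\sum_iw_i\sup_x\sqrt{\tfrac1H\mathbb E\operatorname{dist}^2(\xi_i(x),E)}\Big\}.$$

**Theorem 12 (FedAvg, non-convex).** *Let Assumption 5 hold with $M=0$, and suppose that $\sum_iw_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\rho$ for all $x$. Let $\Delta_0>0$ satisfy $\Delta_0\ge f(x^0)-\inf f$. Choose*

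$$\vartheta:=L^2\eta_l^2H(H-1)\le\frac1{32},\qquad 0<\eta\le\frac1{4L(4\Omega+240/m)},\qquad \tau_0=\frac{2m\Delta_0}{RL\eta^2}.$$

*Put $\tilde\beta=3\Omega\sigma^2\sum_iw_i^2/H+48(\tilde\omega_r+\delta\tilde\omega_0)^2/m$. Then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\Theta:=\frac{8\Delta_0}{\eta K}+2L\eta\tilde\beta+20\vartheta\Big(\rho+\frac{\sigma^2}H\Big),$$

*and $\mathbb EN\le R\log_2\big(3+\eta K\Theta/(2\Delta_0)\big)$.*

**Remark 13 (Interpretation of Theorem 12).** We always have $\tilde\omega_r\le\sqrt\rho+\sigma/\sqrt H$. The quantity $\tilde\omega_r^2/m$ replaces the usual sampling term $(\rho+\sigma^2/H)/m$. Theorem 18 of Chen et al. (2022) leaves an error of order $\rho$ for all step sizes. Here the drift term vanishes with $\eta_l$, as it does for uniform sampling in Karimireddy et al. (2020).

### 3.3 Lower Bound

An *$(m,s,K)$-protocol* makes at most $K$ oracle calls per client, at public points. Messages are written on a public board, with any amount of interaction. Each message depends on a single oracle answer, the board and random seeds; this expresses statelessness. There are two kinds of message.

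- An *upload* reveals the whole answer. A client may inspect its answer before deciding to upload, and declining is free.
- A *short message* is either an arbitrary bit or the exact inner product of the answer with a public vector.

On every instance, the protocol must stop almost surely, and use at most $mK$ uploads and $snK$ short messages in expectation. Its output $\hat x$ is any function of the board and the seeds. Neither unbiasedness nor secure aggregation is required.

**Theorem 14 (Lower bound).** *Let $f_i(x)=\frac\mu2\|x-\theta\|^2$ for all $i$. Let the noise be $N(0,\Sigma)$, with $\Sigma$ known and $\sigma^2=\operatorname{tr}\Sigma$. Every $(m,s,K)$-protocol satisfies*

$$\sup_{\|\theta\|^2\le\pi^2\sigma^2/(\mu^2mK)}\mathbb E\|\hat x-\theta\|^2\ge\frac{\max\{\Psi_s,\ \sigma^2/n\}}{28\,\mu^2K}.$$

**Remark 15 (Optimality).** Once $K\ge R^3\ln(KR)$, the method of Theorem 11 is an $(O(m),O(1),K)$-protocol. Its statistical term is therefore optimal for every $\Sigma$, up to $O(\ln(1+n/m))$.

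For $p$ equal nonzero eigenvalues with sum $v$, we have $\Psi_s\ge\frac v4\min\{p/(sn),1/m\}$. This has two consequences for (6).

- Taking $p=r$ gives $\omega_r=0$. So for $r\le sn/m$, the term $\Omega\nu$ is necessary up to the logarithm in $R$.
- Taking $p\ge sn/m$ gives $\omega_r^2\le v$. So the term $\omega_r^2/m$ is necessary up to a constant.

## 4 Related Work

### 4.1 Client Sampling in Federated Learning

The closest work is Chen et al. (2022), which builds on Horváth and Richtárik (2019) and Wangni et al. (2018). Their optimality claim concerns samplers whose only side information is the norms. Our floats are inner products, so the results are consistent. Similarly, Aronow and Lopatto (2026) prove that independent sampling is minimax for unbiased estimation when only a range for each outcome is known.

Zeng et al. (2023) learn sampling probabilities online, with OCS as the benchmark. Clustered sampling (Fraboni et al., 2021) and DELTA (Wang et al., 2023) use similarity or diversity among individual updates. SCAFFOLD (Karimireddy et al., 2020) and FedVARP (Jhunjhunwala et al., 2022) store a vector for each client. With one local step, the SCAFFOLD bound contains $n/m$ and a noise term proportional to $\sigma^2/m$. Bound (6) has no $n/m$ term.

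Low-rank structure is used by GradiVeQ (Yu et al., 2018), PowerSGD (Vogels et al., 2019), LBGM (Azam et al., 2022) and FedSteer (Zhang et al., 2026). In particular, sending projection coefficients in place of a vector is an existing idea. These methods use biased approximations or per-client memory. He et al. (2026) and Zhu et al. (2026) use random subspaces that do not adapt to the updates. We know of no earlier guarantee like (2) or (6) for stateless clients under secure aggregation.

### 4.2 Adaptive Sampling and Communication Lower Bounds

Treating a low-rank part exactly and sampling the remainder is the principle of Hutch++ (Meyer et al., 2021). Sampling by residual distance appears in Deshpande and Varadarajan (2007). Our randomized threshold follows Meyerson (2001), and Bhaskara et al. (2019) use residual thresholds for online low-rank approximation; see also Woodruff and Yasuda (2023). Those selection algorithms see individual points, whereas ours sees only randomly signed sums.

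Algorithm 2 combines online leverage sampling (Cohen et al., 2016) with the trace potential of AdaGrad (Duchi et al., 2011). The lower bound follows the Fisher information method of Barnes et al. (2020) and the van Trees inequality (Gill and Levit, 1995). We extend that method to self-selected uploads and exact linear measurements.

## 5 Examples

Take $w_i=1/n$, $\mu=L=1$ and $m\le n/4$. Fix a spectrum $(\lambda_j)$ and an orthonormal eigenbasis $(v_j)$ unknown to the algorithm.

**(a) Heterogeneous clients.** Gradients are exact and $f_i(x)=\frac12\|x-\theta_i\|^2$, where $\theta_i=\sum_j\pm\sqrt{\lambda_j}\,v_j$. The signs are arbitrary, except that the $\theta_i$ come in opposite pairs.

**(b) Noisy clients.** The instance is that of Theorem 14.

In both cases $\omega_r^2\le T_r$.

**Proposition 16 (OCS on the examples).** *In (a) and (b), DSGD with OCS and any deterministic step sizes, started at $x^0\ne x^\star$, satisfies*

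$$\mathbb E\|x^K-x^\star\|^2\ge\big(\|x^0-x^\star\|^{-2}+12mK/T_0\big)^{-1}.$$

The table gives the resulting numbers of rounds for small $\varepsilon$. Constants depend only on the spectrum and $e_0$.

| Instance | OCS needs order | RCS achieves | Parameters |
|---|---|---|---|
| (a), $\lambda_j=j^{-a}$, $a>1$ | $1/(m\varepsilon)$ | $\tilde O((m\varepsilon)^{-1/a})$ | Corollary 9, $s=1$, $r=\lceil(m\varepsilon)^{-1/a}\rceil$ |
| (a), $\lambda_j=e^{-j}$ | $1/(m\varepsilon)$ | $O(\ln^3(1/\varepsilon))$ | Corollary 9, $s=1$, $r=\lceil\ln(1/\varepsilon)\rceil$ |
| (b), $\lambda_j=j^{-a}$, $a>2$, $m=1$ | $1/\varepsilon$ | $O(1/(n\varepsilon)+R\ln(1/\varepsilon))$ | Theorem 11, $\delta^2=1/n$, $r=\lceil n^{1/(a-1)}\rceil$ |

The first two rows hold uniformly in $n$ and $d$. In the last row, $S_r=O(1)$, $T_r=O(1/n)$ and $RT_r=O(1)$. One expected upload per round then gives the statistical rate of full participation, up to a constant.

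## 6 Conclusion and Future Work

A few aggregated inner products let client sampling depend on distances to a subspace instead of norms, while keeping secure aggregation and stateless clients. There is no gain when the widths do not decay, and Theorem 14 shows that this is unavoidable in the worst case. The following questions remain.

- Our lower bound covers only the statistical term. We do not know whether the logarithmic gap, the factor $\Omega$ on the condition number, or the $\tilde O(R^3)$ extra floats can be removed.
- The comparison subspace is fixed. A slowly moving one may suit non-convex training better.
- We have not optimized the constants or evaluated the method experimentally.

## Appendix A: Proof of Theorem 1

### A.1 A potential function

Let the columns of $V$ be an orthonormal basis of $E$. For the current $F$, define $D_F=\delta^2I+V^\top QV$ and the quadratic form

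$$\|u\|_*^2:=\min_{e\in E}\big\{\|Q(u-e)\|^2+\delta^2\|e\|^2\big\}=\|Qu\|^2-u^\top QVD_F^{-1}V^\top Qu.$$

Taking $e=0$, or taking $e$ to be the projection of $u$ onto $E$, gives

$$\|u\|_*\le\min\{\|Qu\|,\ \operatorname{dist}(u,E)+\delta\|u\|\}. \tag{7}$$

In a learning round, put

$$X=\|Qz\|^2,\qquad Y=\|z\|_*^2,\qquad \varphi=1-Y/X\in[0,1],$$

with $\varphi=0$ if $X=0$. If $X>0$, adding $z$ to $F$ replaces $Q$ by $Q-Qzz^\top Q/X$. By the matrix determinant lemma, $\det D_F$ is multiplied by $Y/X\le e^{-\varphi}$.

Call the period between two resets a *phase*. We always have $\delta^2I\preceq D_F\preceq(1+\delta^2)I$. Hence, within each phase,

$$\sum\varphi\le r\ln(1+\delta^{-2})\le R/128. \tag{8}$$

### A.2 One round

Condition on the past and the current inputs. Put $a_i=\|Qu_i\|$ and $A=\sum_ia_i$. Let $B$ be the value of $B_k$ for the current call, and let $\pi$ be the probability of going to step 2.

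**Lemma 17.**

1. $\frac23(1-\pi)A^2\le\tau\pi\le(1-\pi)A^2$.
2. *In an estimation round, $\mathbb E\,Qy=Q\bar u$ and $\mathbb E\|Q(y-\bar u)\|^2\le\sqrt{3/2}\,A^2/m$.*
3. *In a learning round with $B\le A/2$, we have $\mathbb E\varphi\ge1/32$.*

*Proof.* If $A=0$, then $\pi=0$ and $Qy=Q\bar u=0$. Assume $A>0$, and omit the clients with $a_i=0$, who never upload.

In each sketch, $\hat a_i=a_i\chi_i$, where $6\chi_i^2$ is chi-squared with six degrees of freedom. The $\chi_i$ may be dependent. Their moments are

$$\mathbb E\chi_i^2=1,\quad\mathbb E\chi_i^4=\tfrac43,\quad\mathbb E\chi_i^{-2}=\tfrac32,\quad\mathbb E\chi_i^{-4}=\tfrac92,\quad\mathbb E\chi_i^{-1}\ge1.$$

Let $\tilde A=\sum_ia_i/\chi_i$. Minkowski's inequality gives $\mathbb E\hat A^2\le A^2$ and $\mathbb E\tilde A^2\le\frac32A^2$. Since $\hat A\tilde A\ge A^2$, we also have $\mathbb E\hat A^{-2}\le\frac32A^{-2}$.

*Part 1.* Apply Jensen's inequality to $\hat A^2/(\hat A^2+\tau)$, which is concave in $\hat A^2$ and convex in $\hat A^{-2}$. This gives

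$$\frac{A^2}{A^2+3\tau/2}\le\pi\le\frac{A^2}{A^2+\tau},$$

which rearranges to the claim.

*Part 2.* Almost surely all $p_i>0$, so $Qy$ is unbiased. Since $1/p_i-1\le\hat A/(m\hat a_i)$,

$$\mathbb E\|Q(y-\bar u)\|^2=\mathbb E\sum_i(1/p_i-1)a_i^2\le\frac{\mathbb E[\hat A\tilde A]}m\le\sqrt{\frac32}\,\frac{A^2}m.$$

*Part 3.* Given the sketch, $z$ is a sum of independent symmetric vectors. Put $b_i=\|u_i\|_*$. By (7), $b_i\le a_i$ and $\sum_ib_i\le B$. Therefore

$$\mathbb E(X-Y)=\sum_i\frac{a_i^2-b_i^2}{a_i}\,\mathbb E\chi_i^{-1}\ge\sum_i(a_i-b_i)\ge A/2.$$

For independent symmetric vectors $\zeta_i$, expanding the fourth power gives

$$\mathbb E\Big\|\sum_i\zeta_i\Big\|^4\le3\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^2+\sum_i\operatorname{Var}\|\zeta_i\|^2.$$

Applied to $Qz$, this yields

$$\mathbb E[X^2\mid\text{sketch}]\le3\tilde A^2+\sum_i\Big(\frac1{p_i}-1\Big)\frac{a_i^4}{\hat a_i^2}\le3\tilde A^2+\frac{\hat A}m\sum_ia_i\chi_i^{-3}.$$

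By Hölder's inequality, $\mathbb E[\chi_j\chi_i^{-3}]\le(4/3)^{1/4}(9/2)^{3/4}<7/2$. As $m\ge1$, we get $\mathbb EX^2\le8A^2$. Finally,

$$A^2/4\le(\mathbb E[\varphi X])^2\le\mathbb E\varphi^2\;\mathbb EX^2\le8A^2\,\mathbb E\varphi.\qquad\square$$

### A.3 Summing over rounds

Within a call, $A\le\sum_i\|u_i\|$ and $\tau\ge\tau_0$. So $1-\pi$ is bounded away from zero, and the call ends almost surely.

The probe $\hat h$ is unbiased for $P\bar u$. Its variance is zero if $t=0$, and otherwise equals $(t/|J|-1)\|P\bar u\|^2\le(\Omega-1)\|\bar u\|^2$. Thus $G$ is unbiased. Its two errors lie in $F$ and $F^\perp$, so their variances add.

Fix a finite $T$, and let $\Lambda_T$ be the sum of the thresholds used in the learning rounds among the first $T$ rounds. This is a bounded random variable. In every round,

$$\tau\pi\le32\,\tau\pi\,\mathbb E[\varphi\mid\text{learning}]+4(1-\pi)B^2.$$

This follows from part 3 of Lemma 17 if $B\le A/2$, and from part 1 otherwise. Each call has exactly one estimation round, so summing gives

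$$\mathbb E\Lambda_T\le32\,\mathbb E\sum\tau\varphi+4\mathcal B,$$

where the sum is over the same learning rounds.

If $j$ phases are complete after $T$ rounds, then $\Lambda_T\ge R\tau_0(2^j-1)$. By (8),

$$32\sum\tau\varphi\le\frac{R\tau_0}4(2^{j+1}-1)\le\frac{\Lambda_T}2+\frac{R\tau_0}4.$$

Rearranging and letting $T\to\infty$, the total $\Lambda$ satisfies

$$\mathbb E\Lambda\le R\tau_0/2+8\mathcal B.$$

By parts 1 and 2 of Lemma 17, the total variance in $F^\perp$ is at most $(3/2)^{3/2}\,\mathbb E\Lambda/m\le2\,\mathbb E\Lambda/m$. This proves (2).

If $j$ phases are complete at the end of the run, then

$$N\le R(j+1)\le R\log_2\big(2+2\Lambda/(R\tau_0)\big).$$

Jensen's inequality gives (3). $\square$

## Appendix B: Proof of Theorem 3

The analysis of $Qy$ and $N$ in Appendix A does not depend on the probe. Both branches of Algorithm 2 are unbiased for $h$. It remains to bound the probe variance and the number of full readings.

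**One round.** If $h=0$, there is no error and no full reading. Otherwise put $\ell=h^\top C^{-1}h$. Since $t\sim N(0,\ell)$, a full reading has probability $1-(1+\ell)^{-1/2}=q$. The probe variance is therefore at most

$$v:=(1-q)\operatorname{tr}(C^{1/2})\,h^\top C^{-1/2}h.$$

Let $C'=C+hh^\top/q$. We have $1+\ell/q=2+\ell+\sqrt{1+\ell}\in[3,\,3(1+\ell)]$. Hence

$$\det C'\ge3\det C,\qquad C'\preceq3(1+\ell)\,C.$$

Concavity of $C\mapsto\operatorname{tr}C^{1/2}$ and operator monotonicity of the square root give

$$\operatorname{tr}C'^{1/2}-\operatorname{tr}C^{1/2}\ge\frac{h^\top C'^{-1/2}h}{2q}\ge\frac{(1-q)\,h^\top C^{-1/2}h}{2\sqrt3\,q}.$$

So a full reading increases $\Phi=(\operatorname{tr}C^{1/2})^2$ by at least $v/(\sqrt3q)$. The probe variance is thus at most $\sqrt3$ times the expected increase of $\Phi$.

**Total variance.** The learning rounds cut the run into $N+1$ segments, at most $K$ of which contain an estimation round. On each segment $F$ is fixed and $\dim F\le R$.

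At the end of a segment, $C=\alpha I_F+PZZ^\top P$, where $Z$ has a column $\bar u^k/\sqrt{q_k}$ for each full reading. Write $Z=Z_a+Z_b$ according to the splitting. The triangle and Cauchy–Schwarz inequalities for the nuclear norm give

$$\operatorname{tr}C^{1/2}\le R\sqrt\alpha+\sqrt R\,\|Z_a\|_{\rm Fr}+\sqrt{\operatorname{tr}\Gamma}\,\|(\Gamma^+)^{1/2}Z_b\|_{\rm Fr}.$$

Square this using $(x+y+z)^2\le3(x^2+y^2+z^2)$, and sum over the segments that contain an estimation round. Each weight $\mathbf 1\{\text{full reading}\}/q_k$ has conditional mean one when $q_k>0$. Since $3\sqrt3<6$, the variance bound follows.

**Full readings.** Each full reading at least triples $\det C$. A segment therefore has at most $R\ln(1+\|Z\|_{\rm Fr}^2/\alpha)$ of them. Let $U$ be the sum of $\|Z\|_{\rm Fr}^2$ over all segments, so that $\mathbb EU\le\sum_k\mathbb E\|\bar u^k\|^2$. By concavity, the total number of full readings is at most

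$$R(N+1)\ln\Big(1+\frac U{\alpha(N+1)}\Big).$$

This expression is jointly concave in $(N,U)$, so its expectation is at most $R(1+\mathbb EN)\ln(1+\mathbb EU/\alpha)$. Each full reading uses at most $R$ floats per client. $\square$

## Appendix C: DSGD with Residual Client Sampling

Convexity and smoothness give the standard inequalities

$$\sum_iw_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2L\Delta(x),\qquad\|\nabla f(x)\|^2\le2L\Delta(x). \tag{9}$$

The bound on $\omega_0$ in Remark 7 follows from (9), $\mathbb E\|\xi_i\|\le\sqrt M\|\nabla f_i\|+\sigma$ and $(1+\sqrt M)^2\le2(1+M)$. In the two special cases of that remark, using the same randomness at $x$ and $x^\star$ gives $\sum_iw_i\mathbb E\|g_i(x)-g_i(x^\star)\|^2\le2L\Delta(x)$. Hence the supremum is attained at $x^\star$.

### C.1 Proof of Theorem 8

By Lemma 17, the conditional second moment of an output is at most a constant times $(\sum_i\|u_i\|)^2$. All iterates are therefore square integrable, by induction.

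Fix $x$. By Assumption 5 and (9),

$$v(x):=\sum_iw_i^2\,\mathbb E\|\xi_i(x)\|^2\le\nu+4LMW\Delta(x).$$

Consequently,

$$\mathbb E\Big\|\sum_iw_ig_i(x)\Big\|^2=\|\nabla f(x)\|^2+v(x)\le4(1+WM)L\Delta(x)+\nu. \tag{10}$$

Fix $E$ with $\dim E\le r$. The function $\psi=\operatorname{dist}(\cdot,E)+\delta\|\cdot\|$ is 2-Lipschitz. By Definition 6 and independence across clients, $B=\sum_iw_i\psi(g_i(x))$ satisfies

$$\mathbb EB\le\omega(E)+\delta\omega_0+4\sqrt{(1+M)L\Delta(x)},\qquad\operatorname{Var}B\le4v(x).$$

Hence

$$\mathbb EB^2\le2(\omega(E)+\delta\omega_0)^2+48(1+M)L\Delta(x)+4\nu. \tag{11}$$

Write $\mathcal D=\mathcal L\sum_kc_k^2\,\mathbb E\Delta(x^k)$ and $\mathcal N=\beta\sum_kc_k^2$. Insert (10) and (11) into Theorem 1. The algorithm does not depend on $E$, so we may take the infimum over $E$. This gives

$$\sum_k\mathbb E\|G^k\|^2\le\mathcal D+\mathcal N+\varepsilon,\qquad\mathbb EN\le R\log_2\Big(3+\frac{\mathcal D+\mathcal N}\varepsilon\Big). \tag{12}$$

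Unbiasedness and strong convexity give

$$\mathbb E\|x^{k+1}-x^\star\|^2\le(1-\mu\eta_k)\mathbb E\|x^k-x^\star\|^2-2\eta_k\mathbb E\Delta(x^k)+\frac{\eta_k^2}{c_k^2}\mathbb E\|G^k\|^2.$$

Multiply by $c_k^2/\eta_k^2=\prod_{j>k}(1-\mu\eta_j)$ and sum over $k$. Since $1/\eta_k\ge\mathcal L$,

$$\mathbb E\|x^K-x^\star\|^2+2\mathcal D\le e_0\prod_k(1-\mu\eta_k)+\mathcal N+\mathcal D+\varepsilon=e_K+\mathcal D+\varepsilon.$$

This proves the error bound and shows that $\mathcal D\le e_K+\varepsilon$. Also $\mathcal N\le e_K$, so (12) gives the bound on $\mathbb EN$. $\square$

### C.2 Proof of Corollary 9

The choice of $\eta_k$ ensures $e_{k+1}\le(1-\mu\eta_k/2)e_k$. So at most $1+(2\mathcal L/\mu)\ln(e_0/\varepsilon)$ steps use $\eta_k=1/\mathcal L$.

Every other step has $e_{k+1}=e_k(1-\mu^2e_k/(4\beta))$, and thus increases $1/e_k$ by at least $\mu^2/(4\beta)$. There are at most $1+4\beta/(\mu^2\varepsilon)$ such steps. This proves (5).

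The bounds on the error and on $\mathbb EN$ follow from Theorem 8. For the stated $\delta$ we have $\beta\le65\Omega\nu+64\omega_r^2/m+64\mu^2\varepsilon$, which gives (6). $\square$

### C.3 Proof of Theorem 11

Let $P_r$ project onto the leading $r$ eigenvectors of $\Sigma$, and put $\bar w=\sum_iw_i^2$. Apply Theorem 3 with

$$\Gamma=\Sigma^{1/2}P_r,\qquad b^k=c_kP_r\sum_iw_i\xi_i(x^k),\qquad a^k=\bar u^k-b^k.$$

Then

$$\operatorname{tr}(\Gamma)\,\mathbb E\langle b^k,\Gamma^+b^k\rangle\le c_k^2\bar wS_r^2,\qquad\mathbb E\|a^k\|^2\le c_k^2\big(2L\,\mathbb E\Delta(x^k)+\bar wT_r\big).$$

Also $\mathbb E\|\bar u^k\|^2\le c_k^2(2L\,\mathbb E\Delta(x^k)+\nu)$ and $\nu\le\bar w(S_r^2+T_r)$. Together with (11), these bounds give (12) for the new $\mathcal L$ and $\beta$, with $2\varepsilon$ in place of $\varepsilon$ in the first inequality.

As in C.1, we obtain $\mathbb E\|x^K-x^\star\|^2+\mathcal D\le3\varepsilon$. Thus $\mathcal D+\mathcal N\le4\varepsilon$ and $\mathbb EN\le R\log_27<3R$. Since $\sum_k\mathbb E\|\bar u^k\|^2\le\mathcal D+\mathcal N$, Theorem 3 bounds the cost of full readings by $R^2(1+3R)\ln(1+24KR^2)$. The proof of (5) is unchanged.

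For the last claim, let $r_0=\lceil n/m\rceil$. For $r>r_0$,

$$S_r^2-S_{r_0}^2\ge2S_{r_0}\sum_{r_0<j\le r}\sqrt{\lambda_j}\ge2r_0(T_{r_0}-T_r).$$

So the minimum defining $\Psi_1$ is attained at some $r\le r_0$. For this $r$, we have $R/n=O(\ln(1+n/m)/m)$.

Since all $\nabla f_i(x^\star)=0$, (9) gives $\omega_r^2\le T_r$ and $\omega_0^2\le\sigma^2$. Finally, $\delta^2\sigma^2/m=\sigma^2/n\le\Psi_1$. Substituting these bounds into $\beta$ proves the claim. $\square$

## Appendix D: FedAvg with Residual Client Sampling

We prove Theorem 12. Condition on $x=x^k$, and let $y_{i,0},\dots,y_{i,H-1}$ be the local query points. Write

$$U_i=\nabla f_i(x)+d_i+\bar\xi_i,$$

where $d_i$ is the average of $\nabla f_i(y_{i,h})-\nabla f_i(x)$ and $\bar\xi_i$ is the average noise. Put $g=\|\nabla f(x)\|^2$ and $b=8\vartheta(\rho+\sigma^2/H)$.

**Drift.** Let $D_i=L^2\max_{h<H}\mathbb E\|y_{i,h}-x\|^2$. The noises are martingale differences, so

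$$D_i\le2\vartheta\big(2\|\nabla f_i(x)\|^2+2D_i+\sigma^2/H\big).$$

Hence $\mathbb E\|d_i\|^2\le D_i\le8\vartheta\|\nabla f_i(x)\|^2+4\vartheta\sigma^2/H$. Since $\sum_iw_i\|\nabla f_i(x)\|^2\le g+\rho$,

$$\sum_iw_i\mathbb E\|d_i\|^2\le g/4+b. \tag{13}$$

**Second moments.** From (13),

$$\mathbb E\|\bar u^k\|^2\le4(g+b)+3\sigma^2\sum_iw_i^2/H.$$

Let $\tilde\omega(E)$ be the expression minimized in the definition of $\tilde\omega_r$. By Minkowski's inequality and (13), the $L^2$ norm of $\sum_iw_i\operatorname{dist}(U_i,E)$ is at most $\sqrt g+\sqrt{g/4+b}+\tilde\omega(E)$. Using this for both $E$ and $\{0\}$ gives

$$\mathbb EB_k^2\le15(g+b)+3(\tilde\omega(E)+\delta\tilde\omega_0)^2.$$

Set $c=4\Omega+240/m$. Theorem 1, with the infimum taken over $E$, yields

$$\sum_k\mathbb E\|G^k\|^2\le c\sum_k\big(\mathbb E\|\nabla f(x^k)\|^2+b\big)+K\tilde\beta+\frac{2\Delta_0}{L\eta^2}. \tag{14}$$

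**Descent.** Smoothness, unbiasedness, Young's inequality and (13) give

$$\mathbb Ef(x^{k+1})\le\mathbb Ef(x^k)-\frac{3\eta}8\mathbb E\|\nabla f(x^k)\|^2+\frac{\eta b}2+\frac{L\eta^2}2\mathbb E\|G^k\|^2.$$

Sum over $k$, and use (14) and $L\eta c\le1/4$:

$$\frac\eta4\sum_k\mathbb E\|\nabla f(x^k)\|^2\le2\Delta_0+\frac{5\eta Kb}8+\frac{L\eta^2K\tilde\beta}2.$$

This is the first claim. For the second, $b\le2\Theta/5$ and $L\eta\tilde\beta\le\Theta/2$ imply

$$\inf_E\frac{16\mathcal B}{R\tau_0}\le\frac{L\eta^2K}{2\Delta_0}\big(c(\Theta+b)+\tilde\beta\big)\le\frac{\eta K\Theta}{2\Delta_0}.$$

Now apply (3). $\square$

## Appendix E: Lower Bounds

### E.1 Information in short messages

**Lemma 18.** *Let $Z\sim N(0,I_d)$, and let $\Pi$ be an almost surely finite sequence of answers to queries about $Z$. Each query is a one-bit function or a linear functional. The next query and the decision to stop are determined by the earlier answers. Then*

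$$\mathbb E\|\mathbb E[Z\mid\Pi]\|^2\le4\ln2\cdot\mathbb E|\Pi|.$$

*Proof.* By $L^2$ martingale convergence, we may assume that the length is bounded. By Gram–Schmidt, we may take the linear queries to be orthonormal, dropping redundant ones. Let their answers be $y_1,\dots,y_t$, and let $b$ be the number of bits.

Write $\mathbb E[Z\mid\Pi]=\hat y+h$. Here $\hat y$ is the projection of $Z$ onto the queried span, so $\|\hat y\|^2=\sum_jy_j^2$, and $h=h(\Pi)$ is orthogonal to that span.

Let $\mathbb Q$ be the law of $(Z,\Pi)$ when each bit is replaced by an independent fair coin. On histories that cannot otherwise occur, stop and set $h=0$. The true law has density $2^b\,\mathbf 1\{\text{all bits are correct}\}$ with respect to $\mathbb Q$.

Under $\mathbb Q$, each $y_j$ is standard normal given the earlier answers. Given $\Pi$, the vector $Z-\hat y$ is standard normal on the orthogonal complement of the queried span. Since $\mathbb Ee^{y^2/4}=\sqrt2$ for standard normal $y$, the variable

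$$T=\langle h,Z\rangle-\frac{\|h\|^2}2+\sum_{j\le t}\Big(\frac{y_j^2}4-\frac{\ln2}2\Big)$$

satisfies $\mathbb E_{\mathbb Q}e^T=1$. Hence $\mathbb E[2^{-b}e^T]\le1$, and Jensen's inequality gives $\mathbb ET\le\ln2\cdot\mathbb Eb$. As $\mathbb E\langle h,Z\rangle=\mathbb E\|h\|^2$, this reads

$$\tfrac12\mathbb E\|h\|^2+\tfrac14\mathbb E\|\hat y\|^2\le\ln2\cdot\mathbb E(b+t/2).\qquad\square$$

### E.2 Proof of Theorem 14

Take $\Sigma$ diagonal. Set $\theta_j=0$ wherever $\lambda_j=0$, and discard those coordinates. An answer $g$ at a public point $x$ is equivalent to $x-g/\mu$. The data are therefore

$$X_l=\theta+\Sigma^{1/2}Z_l/\mu,\qquad l=1,\dots,nK,$$

with independent standard Gaussian $Z_l$.

Draw the $\theta_j$ independently, with densities $h_j^{-1}\cos^2(\pi\theta_j/(2h_j))$ on $[-h_j,h_j]$, where $h_j^2=\pi^2\lambda_j/(\mu^2mK)$. This prior is supported in the stated ball. Its Fisher information in coordinate $j$ is $\pi^2/h_j^2=\mu^2mK/\lambda_j$.

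Let $\mathcal G$ be generated by $\theta$, the seeds and the final board. Define

$$I_j=\mathbb E\Big(\sum_l\mathbb E[Z_{l,j}\mid\mathcal G]\Big)^2\le nK.$$

**The van Trees step.** We may assume that the Bayes risk is finite. The $\theta_j$-derivative of the joint log-density of $(\theta,X)$ is the prior score plus $\mu\lambda_j^{-1/2}\sum_lZ_{l,j}$. By integration by parts, its product with $\hat x_j-\theta_j$ has mean one.

Since $\hat x_j-\theta_j$ is $\mathcal G$-measurable, we may replace this derivative by its conditional expectation given $\mathcal G$. The latter has second moment $\mu^2(mK+I_j)/\lambda_j$. Cauchy–Schwarz then gives

$$\mathbb E\|\hat x-\theta\|^2\ge\frac1{\mu^2}\sum_j\frac{\lambda_j}{mK+I_j}. \tag{15}$$

**The information bound.** We claim that, for every nonempty set $J$ of coordinates,

$$\sum_{j\in J}I_j\le2|J|mK+7snK. \tag{16}$$

Fix $\theta$ and the seeds. Each action, including a refusal to upload, is a function of the board and a single $Z_l$. By induction, the $Z_l$ remain independent given the board. Thus, for $l\ne l'$,

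$$\mathbb E\big[\mathbb E[Z_{l,j}\mid\mathcal G]\,\mathbb E[Z_{l',j}\mid\mathcal G]\big]=\mathbb E[Z_{l,j}Z_{l',j}]=0.$$

The left side of (16) therefore equals $\sum_l\mathbb E\|\mathbb E[Z_{l,J}\mid\mathcal G]\|^2$.

Fix $l$ and condition also on all the other $Z_{l'}$. By Jensen's inequality, extra conditioning can only increase the $l$-th term. Let $U$ be the event that answer $l$ is ever uploaded; it is now determined by $Z_l$.

Let $\Pi_l$ consist of the bit $\mathbf 1_U$, followed, if $U$ fails, by the short messages about answer $l$. This is a query sequence as in Lemma 18. The board is determined by $Z_l$ on $U$, and by $\Pi_l$ off $U$. So the $l$-th term is at most

$$\mathbb E[\mathbf 1_U\|Z_{l,J}\|^2]+4\ln2\cdot\mathbb E|\Pi_l|.$$

Use $y\le2|J|+(y-|J|)^2/(4|J|)$ and $\operatorname{Var}\|Z_{l,J}\|^2=2|J|$. The first summand is then at most $2|J|\Pr(U)+1/2$. Averaging over the conditioning and summing over $l$ gives the bound

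$$2|J|mK+nK/2+4\ln2\,(nK+snK).$$

Since $s\ge1$, this proves (16).

**Conclusion.** Sorting the $I_j$ in decreasing order preserves (16) and does not increase the right side of (15). After sorting, let $I_j>3mK$ exactly for $j\le r$. Then (16) gives $\sum_{j\le r}I_j\le21snK$, and hence $\sum_{j\le r}(mK+I_j)\le28snK$. By Cauchy–Schwarz,

$$\sum_j\frac{\lambda_j}{mK+I_j}\ge\frac{S_r^2}{28snK}+\frac{T_r}{4mK}\ge\frac{\Psi_s}{28K}.$$

For $r=0$, the last step uses $\Psi_s\le T_0/m$, which holds because $m\le sn$. Finally, $I_j\le nK$ shows that the same sum is at least $\sigma^2/(2nK)$. $\square$

### E.3 Proof of Proposition 16

We first show that the expected sampling variance is at least $v=T_0/(12m)$ at every $x$.

In (a), at least one client in each opposite pair has $\|x-\theta_i\|^2\ge T_0$. Choose one such client from each pair. Cauchy–Schwarz over these $n/2$ clients gives

$$V_m\ge\frac{T_0}{n^2}\Big(\frac{n^2}{4m}-\frac n2\Big)\ge\frac{T_0}{8m}.$$

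In (b), the gradients are independent copies of a Gaussian vector $g$, and $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. Hölder's inequality gives $(\mathbb E\|g\|)^2\ge\mathbb E\|g\|^2/3$. By (1),

$$\mathbb EV_m\ge\Big(\frac1{3m}-\frac1n\Big)\mathbb E\|g\|^2\ge\frac{T_0}{12m}.$$

In both cases $\nabla f(x)=x-x^\star$. The errors $\epsilon_k=\mathbb E\|x^k-x^\star\|^2$ therefore satisfy

$$\epsilon_{k+1}\ge(1-\eta_k)^2\epsilon_k+\eta_k^2v\ge(1/\epsilon_k+1/v)^{-1}.$$

Induction on $k$ completes the proof. $\square$
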